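\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bd}{\mathbf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\bb}{\mathbf b}
\newcommand{\mm}{\mathbf m}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\newcommand{\pr}{{\rm pr}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\var}{{\rm var}}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Survival of the overfitted Cox model: Sharp thresholds for false discoveries caused by non-informative censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

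\begin{document}
\maketitle

\begin{abstract}
We determine how many covariates can be fitted in Cox's model before a further covariate, with no effect on survival, is declared significant. The answer depends on the censoring mechanism, even when it is non-informative. With $n$ subjects and $s$ sub-Gaussian covariates, the classical tests are valid for $s=o(n^{1/2})$. For a randomized treatment that affects dropout, the leading bias cancels and they are valid for $s=o(n^{3/4})$. Both thresholds are exact, and we give the limit laws at the thresholds. Beyond the second, an ineffective treatment that only increases dropout can be declared beneficial with probability tending to one. Leave-one-out residuals remove this threshold. We deduce a sharp phase transition for the pivotal information criterion, and show that best subset selection can fail for $s$ above $n^{4/5}$ even with independent Gaussian covariates.
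\end{abstract}

\section{Introduction}
\subsection{Setting}
A Cox model has been fitted with $s$ covariates, and one must decide whether a further covariate $z$ belongs in it. This decision is the treatment test of a covariate-adjusted clinical trial. It is also the elementary step of variable selection by partial likelihood. We study it when $z$ has no effect on survival and $s$ grows with the sample size.

Formally, let $(\bx_i,z_i,T_i,C_i)$, $i=1,\ldots,n$, be independent copies of $(\bx,z,T,C)$, with $\bx\in\mathbb R^s$ and $z\in\mathbb R$; the law may depend on $n$. One observes the covariates, $Y_i=\min(T_i,C_i)$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$. Given $(\bx,z)$, the times $T$ and $C$ are independent and $T$ has hazard $h_0(t)\exp(\bx^\T\bbeta)$. The model of Cox (1972) is thus correct, and the coefficient of $z$ is zero.

Let $\hat\bbeta$ maximize the partial likelihood based on $\bx$, and let $\hat H$ be the associated Breslow estimate of $H(t)=\int_0^th_0$. The score of $z$ is its product with the fitted martingale residuals,
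\begin{equation*}
U=\sum_{i=1}^nz_i\hat M_i,\qquad \hat M_i=\Delta_i-\exp(\bx_i^\T\hat\bbeta)\hat H(Y_i).
\end{equation*}
For fixed $s$, $n^{-1/2}U$ is asymptotically centred and normal, however censoring depends on the covariates (Andersen and Gill, 1982).

\subsection{Cox's model with many covariates}
Our question comes from van Cutsem and Sardy (2025), who adapt the pivotal information criterion (PIC) of Sardy et al.\ (2026) to Cox's model. They calibrate the penalty so that, under pure noise, all scores stay below the selection threshold with probability about $1-\alpha$. They leave the theory under alternatives open, and argue informally that fitting the signal hardly changes the scores of noise covariates. Their simulations support this at $s=5$, even when a noise covariate drives the censoring. We find the exact range of $s$ in which it is true.

Three lines of earlier work bear on the question. The first extends the classical theory to slowly growing dimension. Asymptotic normality is obtained by Cai et al.\ (2005) in dimension $o(n^{1/5})$, by Bradic et al.\ (2011) for $o(n^{1/3})$ active covariates, and by Xia et al.\ (2023) for a debiased lasso in dimension below $n^{1/2}$. These conditions are sufficient only, and do not distinguish between censoring mechanisms.

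The second identifies $n^{1/2}$ as the generic barrier for parametric estimators (Portnoy, 1988). Lin et al.\ (2024) compute the bias that causes it, for estimating equations with independent terms and dimension up to about $n^{2/3}$. The partial likelihood is not of this form, and our main effect appears at the next order, outside this range.

The third takes $s$ proportional to $n$, with Gaussian covariates (Coolen et al., 2017; Zhang et al., 2022). In the main setting of the latter, censoring is independent of the survival times, and estimates of null coefficients have an inflated variance but remain centred.

Our contributions are the following. First, we expand $U$ for general sub-Gaussian covariates, general censoring and every $s\le n^{1-\nu}$. The bias has order $s$ in general, but only order $s^2/n$ when $z$ is randomized and acts on censoring separately from $\bx$. Second, we show that the resulting thresholds $n^{1/2}$ and $n^{3/4}$ are exact, and that leave-one-out residuals remove the latter. To our knowledge the $n^{3/4}$ threshold has not been identified before. Finally, we draw the consequences for PIC and for best subset selection.

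The proofs use the leave-one-out method of El Karoui et al.\ (2013) and Sur and Cand\`es (2019), together with a decomposition due to Bousquet et al.\ (2020). The combination turns averages over fitted risk sets into expectations over a new subject with error $o(n^{-1/2})$, which is the precision that a test requires.

\subsection{Notation and censoring patterns}\label{sct:notation}
Let $\tau$ be the end of the study, $p_0=\pr(\Delta=1)$ and $\eta=\bx^\T\bbeta$. Write $N(t)=\Delta\mathbf 1\{Y\le t\}$, $\cY(t)=\mathbf 1\{Y\ge t\}$, $\Lambda(t)=e^\eta H\{\min(Y,t)\}$ and $M(t)=N(t)-\Lambda(t)$. Without argument, $M$ and $\Lambda$ are the values at $\tau$. Unmarked integrals are over $[0,\tau]$. Define
\begin{equation*}
R(t)=E\{\cY(t)e^\eta\},\qquad E_t(f)=\frac{E\{\cY(t)e^\eta f\}}{R(t)},\qquad \mathrm dF=R\dd H .
\end{equation*}
For functions of the covariates, $E_t$ is the expectation for a subject who fails at time $t$. The measure $F$ has total mass $p_0$. For functions that may also depend on time, put
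\begin{equation*}
\langle f,g\rangle=\int\cov_t(f_t,g_t)\dd F(t).
\end{equation*}
The information matrix is $\cI=\langle\bx,\bx^\T\rangle$. With $\tilde z=z-\bx^\T\cI^{-1}\langle\bx,z\rangle$, the classical score contributions are
\begin{equation*}
\bxi_i=\int(\bx_i-E_t\bx)\dd M_i(t),\qquad \zeta_i=\int(\tilde z_i-E_t\tilde z)\dd M_i(t).
\end{equation*}
They are centred, with variances $\cI$ and $V=\langle\tilde z,\tilde z\rangle$.

We distinguish three nested patterns.
\begin{itemize}
\item[(a)] General censoring: no further condition is imposed.
\item[(b)] Balanced risk sets: for every $t$, $E(z\mid\bx,Y\ge t)=\bar z(t)$ does not depend on $\bx$. This holds when $z$ is independent of $\bx$ and $\pr(C\ge t\mid\bx,z)$ is a function of $(t,\bx)$ times a function of $(t,z)$. Examples are a randomized trial with different dropout in the two arms, and mechanism (v) of van Cutsem and Sardy (2025) with their independent design.
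\item[(c)] Censoring unrelated to $z$: the covariate $z$ is independent of $(\bx,T,C)$.
\end{itemize}
Conditions of type (b) are known in fixed dimension, where they keep the treatment score centred under a misspecified model (Kong and Slud, 1997; DiRienzo and Lagakos, 2001).

We write $A_n\prec b_n$, or $A_n=O_\prec(b_n)$, if $\pr(|A_n|>n^\epsilon b_n)\le n^{-D}$ for all $\epsilon,D>0$ and all large $n$. The Euclidean and operator norms are denoted by $\|\cdot\|$.

\section{The score of a noise covariate under alternatives}
\subsection{Expansion of the score}
The constants $K$ and $\nu>0$ below do not depend on $n$.

\begin{assumption}\label{as1}
Observations are censored at $\tau$, and $\pr(Y\ge\tau)\ge1/K$.
\end{assumption}

\begin{assumption}\label{as2}
The vector $\mathbf w=(\bx^\T,z)^\T$ satisfies $E\exp\{(\bu^\T\mathbf w/K)^2\}\le2$ for every unit vector $\bu$. The eigenvalues of $\langle\mathbf w,\mathbf w^\T\rangle$ are at least $1/K$, and $\|\bbeta\|\le K$.
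\end{assumption}

\begin{assumption}\label{as3}
The number of fitted covariates satisfies $1\le s\le n^{1-\nu}$.
\end{assumption}

The coordinates of $\bx$ may be dependent, and no smoothness is required of the censoring law. The bias is built from the leverage $a=\bx^\T\cI^{-1}\bx/n$, which has order $s/n$. Define
\begin{gather*}
\omega=ae^\eta,\qquad \varphi_t=\tfrac12a-H(t)\,\omega,\qquad \bb=-\cI^{-1}\langle\bx,\varphi\rangle,\qquad q_t=\varphi_t+\bx^\T\bb,\\
B_1=-\langle z,q\rangle .
\end{gather*}
Under pattern (b), define also
\begin{equation*}
A(r)=\int_0^r\{\bar z(r)-\bar z(t)\}\dd H(t),\qquad
B_2=\int\bigl\{\tfrac12E_r(a\omega)+\cov_r(\omega,q_r)\bigr\}A(r)\dd F(r).
\end{equation*}
Then $B_1=O(s/n)$ and $B_2=O(s^2/n^2)$. The function $A$ records how dropout shifts the distribution of $z$ in the risk set.

\begin{theorem}\label{thm:main}
Suppose that assumptions {\rm\ref{as1}--\ref{as3}} hold.
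\begin{enumerate}
\item[\rm(i)] Under pattern {\rm(a)},
\begin{equation*}
U=\sum_{i=1}^n\zeta_i+nB_1+O_\prec\bigl(s^{1/2}+s^{3/2}n^{-1/2}\bigr).
\end{equation*}
For every deterministic unit vector $\bu$, $n\bu^\T(\hat\bbeta-\bbeta)$ equals $\sum_i\bu^\T\cI^{-1}\bxi_i+n\bu^\T\bb$ up to a remainder of the same order.
\item[\rm(ii)] Under pattern {\rm(b)}, $B_1=0$ and
\begin{equation*}
U=\sum_{i=1}^n\zeta_i+nB_2+O_\prec\bigl(s^{1/2}+s^{5/2}n^{-3/2}\bigr).
\end{equation*}
\item[\rm(iii)] Under pattern {\rm(c)}, $U=\sum_i\zeta_i+O_\prec(s^{1/2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:1}. The mechanism is as follows. Each subject pulls its own fitted log-risk by about $aM$, so its weight in the risk set at time $t$ depends on its future. To first order that future is a martingale increment, which has mean zero however long the subject is followed. What remains is the mean relative error $q_t$ of the weight. It depends on $\bx$ and $t$ only, so it cancels when the risk sets are balanced. To second order, the fitted weight drifts for as long as the subject remains under observation. It then carries information on the length of follow-up, and hence on $z$.

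\subsection{Sharp thresholds}\label{sct:sharp}
The biases are present even in the most regular design. We call \emph{Gaussian model} the following special case of assumptions~\ref{as1}--\ref{as3}. The vector $\bx$ is $\mathcal N(\mathbf 0,I_s)$, and $z$ is symmetric, independent of $\bx$ and of unit variance. The norm $\|\bbeta\|=\sigma$ is positive, and censoring depends on the covariates only through $(\eta,z)$. The joint law of $(\eta,z,T,C)$ does not depend on $n$. In this model put
\begin{gather*}
k=\langle\eta,He^\eta\rangle/\langle\eta,\eta\rangle,\qquad \chi_t=H(t)e^\eta-k\eta,\\
c_1=\frac{\langle z,\chi\rangle}{p_0},\qquad
c_2=\frac1{p_0^2}\int\bigl\{\tfrac12E_r(e^\eta)-\cov_r(e^\eta,\chi_r)\bigr\}A(r)\dd F(r),
\end{gather*}
the last constant being defined under pattern (b).

\begin{theorem}\label{thm:sharp}
Suppose that assumptions {\rm\ref{as1}--\ref{as3}} hold. Let $Z_n$ be the standardized score, the Wald statistic or the signed root of the partial likelihood ratio statistic for $z$.
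\begin{enumerate}
\item[\rm(i)] $Z_n\to\mathcal N(0,1)$ in distribution under pattern {\rm(a)} if $s=o(n^{1/2})$, under pattern {\rm(b)} if $s=o(n^{3/4})$, and always under pattern {\rm(c)}.
\item[\rm(ii)] In the Gaussian model, $Z_n\to\mathcal N(c_1\ell V^{-1/2},1)$ if $s/n^{1/2}\to\ell<\infty$. Under pattern {\rm(b)}, $Z_n\to\mathcal N(c_2\ell^2V^{-1/2},1)$ if $s/n^{3/4}\to\ell<\infty$. In either case, if $\ell=\infty$ and the constant is nonzero, $Z_n$ diverges in probability with the sign of that constant.
\item[\rm(iii)] For every $\sigma$ and $h_0$, some censoring law has $c_1\ne0$. Suppose instead that, before $\tau$, the hazard of $C$ depends only on $(t,z)$ and is strictly increasing in $z$. Then $c_2<0$ whenever $2\sigma^2e^{5\sigma^2/2}H(\tau)<1$, and $c_2\neq0$ except at isolated values of $\sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:2}. Neither condition on $s$ in part (i) can be weakened, even from $o$ to $O$. The sign $c_2<0$ means that a treatment whose only effect is to increase dropout appears to reduce the hazard.

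The second bias is nevertheless small at usual numbers of events per variable. For small $\sigma$, the estimated log hazard ratio is shifted by about $\{s/(np_0)\}^2\int A\dd F/(2V)$. For trials, the theorem thus also shows that randomization extends the validity of the classical tests far beyond the generic barrier.

\subsection{Leave-one-out calibration}
Let $\hat\bbeta^{(i)}$ be the estimate computed without subject $i$. Then $\bx_i^\T\hat\bbeta^{(i)}$ is the cross-validated prognostic index of Verweij and van Houwelingen (1993). Let $\tilde{\mathbf M}$ be the vector of martingale residuals obtained by using these indices as linear predictors, also in Breslow's estimate. Leave-one-out has also been proposed for reducing the bias of covariate adjustment in survival trials in the preprint arXiv:2612.09270.

\begin{proposition}\label{prop:loo}
Under assumptions {\rm\ref{as1}--\ref{as3}} and pattern {\rm(b)}, $\sum_iz_i\tilde M_i=\sum_i\zeta_i+O_\prec(s^{1/2})$. Hence $(nV)^{-1/2}\sum_iz_i\tilde M_i\to\mathcal N(0,1)$, and $V$ may be replaced by its usual estimate.
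\end{proposition}

The correction thus removes the bias at all orders, without a model for censoring. The proof is in Appendix~\ref{app:2}.

\section{Consequences for variable selection}
\subsection{Phase transition of PIC}
Consider the Gaussian model with $z\sim\mathcal N(0,1)$. Add standard normal covariates, independent of each other and of everything else, to reach $p=\lfloor n^\gamma\rfloor$ covariates, where $\gamma\ge1$. The design then has independent $\mathcal N(0,1)$ entries. Its columns are denoted by $X_j$, and the true support is $\mathcal S=\{1,\ldots,s\}$. We assume $\min_{j\le s}|\beta_j|\ge n^{\nu'-1/2}$ for some $\nu'>0$, which holds for coefficients of equal size.

Let $l_n$ be the negative log-partial likelihood divided by $n$. The \texttt{PIC-scad} criterion is
\begin{equation}\label{eq:pic}
l_n(\btheta)^{1/2}+\lambda\sum_{j=1}^pP(|\theta_j|),\qquad \lambda=\frac{t_\alpha}{2\{n(\log n-1)\}^{1/2}},
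\end{equation}
where $\{2\Phi(t_\alpha)-1\}^p=1-\alpha$. This $\lambda$ is the Gaussian form of the detection boundary in Theorem~1 of van Cutsem and Sardy (2025), with the population covariance in place of the empirical one. Of the penalty we use only that $P'(0+)=1$, that $0\le P'\le1$, and that $P'$ vanishes beyond a level $O_\prec(n^{-1/2})$. This covers SCAD and MCP.

Let $\Pi_n$ be the probability that \eqref{eq:pic} has a stationary point with support $\mathcal S$. It is the probability of exact support recovery in the sense of Fan and Li (2002), and it bounds that of any algorithm that returns a stationary point. Define
\begin{equation*}
\kappa_{\bbeta}=1+E\{\log R(Y)-\eta\mid\Delta=1\}
\end{equation*}
and
\begin{equation*}
s^*=\begin{cases}
(2p_0n\log p)^{1/2}/|c_1|&\text{if }c_1\ne0,\\
(2p_0n^3\log p)^{1/4}/|c_2|^{1/2}&\text{under pattern (b) with }c_2\ne0,\\
\infty&\text{under pattern (c).}
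\end{cases}
\end{equation*}

\begin{theorem}\label{thm:pic}
In each of these three cases, and for every $\epsilon\in(0,1)$:
\begin{enumerate}
\item[\rm(i)] if $s\le(1-\epsilon)s^*$, then $\Pi_n\to(1-\alpha)^{\exp(-\gamma\kappa_{\bbeta})}$;
\item[\rm(ii)] if $s\ge(1+\epsilon)s^*$, then $\Pi_n\to0$.
\end{enumerate}
Moreover, under pattern {\rm(b)} and for every $s\le n^{1-\nu}$,
\begin{equation}\label{eq:pivot}
\pr\Bigl(\max_{j\notin\mathcal S}|X_j^\T\tilde{\mathbf M}|\le t_\alpha\|\tilde{\mathbf M}\|\Bigr)\to1-\alpha .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:3}.

\textit{The plateau.} Part (i) quantifies the plateau that van Cutsem and Sardy (2025) observe and attribute to the decrease of the fitted loss. Their index of the censoring pattern is $\kappa_\vartheta=1+E[\log\{1-F_Y(Y)\}\mid\Delta=1]$, where $F_Y$ is the distribution function of $Y$. The difference $\kappa_\vartheta-\kappa_{\bbeta}$ is the Kullback--Leibler divergence between the covariates of the failing subject and those of the risk set, averaged over events. Each unit of this information multiplies $-\log\Pi_n$ by $e^\gamma$ in the limit.

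\textit{The collapse.} Part (ii) is caused by a false inclusion, at a sparsity far below $n/\log p$. It differs from the loss of power seen in their simulations with independent censoring. By \eqref{eq:pivot}, normalized leave-one-out scores at the true support remove both distortions under pattern~(b).

\subsection{Best subset selection}
For larger $s$, no information criterion based on model size can succeed, whatever its penalty.

\begin{proposition}\label{prop:bss}
In the Gaussian model, suppose that $c_1\ne0$ and $s\ge n^{2/3+\epsilon}$, or that pattern {\rm(b)} holds with $c_2\ne0$ and $s\ge n^{4/5+\epsilon}$, for some $\epsilon>0$. Then, whatever the direction of $\bbeta$ and with probability tending to one, replacing one of the $s$ covariates by $z$ increases the maximized partial likelihood.
\end{proposition}

By contrast, in Gaussian linear regression with coefficients of equal size and fixed norm, best subset selection succeeds with order $s\log p$ observations (Wainwright, 2009).

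\section{Conclusions}
Non-informative censoring leaves the score centred at the true coefficients, but not at fitted ones. The classical tests tolerate $o(n^{1/2})$ covariates in general, $o(n^{3/4})$ when the risk sets are balanced, and $n^{1-\nu}$ when the tested covariate is independent of all other variables. The same biases govern the false inclusions of PIC and of best subset selection.

The results are asymptotic, and we report no simulations. They do not cover $s$ proportional to $n$, unbounded $\|\bbeta\|$, misspecified models or the $\ell_1$ variant of PIC. Theorem~\ref{thm:pic}(i) does not assert that a particular algorithm finds the stationary point.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:1}
\subsection*{Preliminaries}
Put $\rho=s/n$ and $\varepsilon_n=s^{1/2}/n=(\rho/n)^{1/2}$. The symbol $\lesssim$ hides constants that do not depend on $n$. Bounds of type $\prec$ hold simultaneously over polynomially many indices. For variables whose moments grow at most polynomially in $n$, the bounds $A_n\prec b_n$ used below are equivalent to $\|A_n\|_{L^m}=O(n^\epsilon b_n)$ for all $m$ and $\epsilon$.

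By the Cauchy--Schwarz inequality, $R(t)\ge\pr(Y\ge\tau)^2/E(e^{-\eta})$. Hence $R$ is bounded above and below, and $H(\tau)\le1/R(\tau)\lesssim1$. With $X$ the $n\times s$ design, sub-Gaussianity gives $\|X\|^2\prec n$, $\|\bx_i\|^2\prec s$ and $e^{|\eta_i|}\prec1$.

Call a deterministic function $f(\bx,z)$ \emph{regular} if each of its moments is bounded uniformly in $n$. Examples are linear forms with bounded coefficient vector, their squares, and $\omega/\rho$. All bounds below are uniform over functions with common moment bounds.

Two devices are used repeatedly.

\textit{Uniformity in time.} Partition $[0,\tau]$ into $O(n)$ points and open intervals, each interval containing $Y$ with probability at most $1/n$. Each interval contains $O_\prec(1)$ observed times, and $E\{\cY(t)f\}$ varies on it by at most $n^{-1/2}\|f\|_{L^2}$. This extends each fixed-$t$ bound below to the supremum over $t$.

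\textit{Integration by parts.} The total variation of $t\mapsto E\{\cY(t)f\}$ is at most $E|f|$. Our integrands are sums of products of such functions, of $1/R$ and of $H$. If an integrand has supremum and total variation at most $b$, then replacing $\mathrm d\hat H$ by $\mathrm dH$ changes the integral by $O(b\sup_t|\hat H-H|)$.

For $\bv\in\mathbb R^n$, let $L(\bv)$ be the log-partial likelihood at the linear predictors $\eta_i+v_i$. For each event $l$, let $\pi_l(\bv)$ be the probability vector proportional to $\cY_i(Y_l)e^{\eta_i+v_i}$. With sums over events,
\begin{equation*}
\mm(\bv)=\nabla L(\bv)=\boldsymbol\Delta-\sum_l\pi_l,\qquad
W(\bv)=-\nabla^2L(\bv)=\sum_l\{{\rm diag}(\pi_l)-\pi_l\pi_l^\T\}.
\end{equation*}
Every risk set contains the subjects with $Y_i=\tau$. Therefore, uniformly over $\|\bv\|_\infty\le1$,
\begin{equation}\label{eq:basic}
\pi_{li}\prec n^{-1},\qquad \|\mm(\bv)\|_\infty\prec1,\qquad |W_{ij}(\bv)|\prec\mathbf 1\{i=j\}+n^{-1}.
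\end{equation}
The form $\by^\T W\by$ is a sum of variances under the $\pi_l$, and its derivatives are sums of third central moments. Hence, for $\|\bv\|_\infty,\|\bv'\|_\infty\le1$,
\begin{gather}
W(\bv)\preceq e^{2\|\bv-\bv'\|_\infty}W(\bv'),\label{eq:comp}\\
|\by^\T\{W(\bv)-W(\bv')\}\by'|\prec\|\by\|_\infty\|\by'\|\,\|\bv-\bv'\|.\label{eq:third}
\end{gather}

A superscript $(i)$ refers to the sample without subject $i$; we pad $\pi_l^{(i)}$, $\mm^{(i)}$ and $W^{(i)}$ with zeros. Removing $i$ deletes at most one event, and for the other events $\pi_{lj}=(1-\pi_{li})\pi_{lj}^{(i)}$ when $j\ne i$. Thus, for $j,j'\ne i$,
\begin{equation}\label{eq:remove}
|m_j-m_j^{(i)}|\prec n^{-1},\qquad |W_{jj'}-W^{(i)}_{jj'}|\prec n^{-1}\mathbf 1\{j=j'\}+n^{-2}.
\end{equation}

Finally, let $S_f(t)=n^{-1}\sum_i\cY_i(t)f_ie^{\eta_i+v_i}$. Breslow's estimate at $\bv$ is $\mathrm d\hat H=\sum_i\mathrm dN_i/(nS_1)$. A superscript $0$ refers to $\bv=\mathbf 0$.

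\begin{lemma}\label{lem:truth}
For regular $f$, $\sup_t|S_f^0-RE_tf|\prec n^{-1/2}$. Moreover $\sup_t|\hat H^0-H|\prec n^{-1/2}$, $\|n^{-1}X^\T W(\mathbf 0)X-\cI\|\prec\rho^{1/2}$, and
\begin{equation*}
\sum_if_im_i(\mathbf 0)=\sum_i\int(f_i-E_tf)\dd M_i+O_\prec(1).
\end{equation*}
\end{lemma}
\begin{proof}
The first bound is the moment inequality for sums of independent variables. While the risk set is nonempty, $\hat H^0-H$ is the integral of $(nS_1^0)^{-1}$ against $\sum_iM_i$. The remainder in the display is the integral of $E_tf-S_f^0/S_1^0\prec n^{-1/2}$ against the same martingale. Burkholder's inequality, after stopping, bounds both.

The matrices $\cY_i(t)e^{\eta_i}\bx_i\bx_i^\T$ have norm $O_\prec(s)$, and $\|E(e^{2\eta}\|\bx\|^2\bx\bx^\T)\|\lesssim s$. After truncation, the matrix Bernstein inequality (Tropp, 2012) shows that their average is within $O_\prec(\rho^{1/2})$ of its mean. The same holds for the vectors $\cY_i(t)e^{\eta_i}\bx_i$, by the first bound. Hence $n^{-1}X^\T W(\mathbf 0)X$ is within $O_\prec(\rho^{1/2})$ of $n^{-1}\sum_i\Delta_i\var_{Y_i}(\bx)$. This is an average of independent bounded matrices with mean $\cI$, and a second application of the inequality concludes.
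\end{proof}

\subsection*{Leaving one subject out}
From now on, $\bd=\hat\bbeta-\bbeta$, $\bv=X\bd$ and $J=X^\T W(\bv)X$, unless stated otherwise. The trace norm is $\|\cdot\|_{\rm tr}$.

\begin{lemma}\label{lem:loo}
Outside an event of probability smaller than any power of $1/n$, $\hat\bbeta$ exists and is unique. Furthermore,
\begin{gather}
\|\bd\|+\|\bv\|_\infty+\|J/n-\cI\|+\sup_t|\hat H-H|\prec\rho^{1/2},\label{eq:size}\\
\|\bd-\bd^{(i)}\|+\|J^{-1}-(J^{(i)})^{-1}\|_{\rm tr}+\sup_t|\hat H-\hat H^{(i)}|\prec\varepsilon_n,\label{eq:stab}\\
v_i=\bx_i^\T\bd^{(i)}+\bx_i^\T(J^{(i)})^{-1}\bx_i\,\hat M_i+O_\prec(\varepsilon_n).\label{eq:react}
\end{gather}
\end{lemma}
\begin{proof}
\textit{Existence and size.} For $\by\in\mathbb R^n$, let $\bar\by$ be $\by$ clipped coordinatewise at $\pm n^{-\nu/4}$, and put $\check\mm(\by)=\mm(\bar\by)-W(\mathbf 0)(\by-\bar\by)$. By \eqref{eq:basic} and \eqref{eq:comp}, $\check\mm(\by)+W(\mathbf 0)\by$ has Lipschitz constant $O_\prec(n^{-\nu/4})$. By Lemma~\ref{lem:truth}, so does the map
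\begin{equation*}
\bd'\mapsto\bd'+\{X^\T W(\mathbf 0)X\}^{-1}X^\T\check\mm(X\bd').
\end{equation*}
Let $\bd$ denote, for the moment, its fixed point. For every $\bd'$,
\begin{equation}\label{eq:fix}
\|\bd-\bd'\|\prec n^{-1}\|X^\T\check\mm(X\bd')\|.
\end{equation}
Taking $\bd'=\mathbf 0$ gives $\|\bd\|\prec\rho^{1/2}$. The same construction without subject $i$ gives a vector $\bd^{(i)}$ that is independent of $\bx_i$, so $\bx_i^\T\bd^{(i)}\prec\rho^{1/2}$.

Now take $\by=X\bd^{(i)}$. Then $\|\by\|\prec s^{1/2}$ and $y_i=\bar y_i$. By \eqref{eq:basic}, the $i$th coordinate of $\check\mm(\by)$ is $O_\prec(1)$. By \eqref{eq:remove}, the other coordinates of $\check\mm(\by)-\check\mm^{(i)}(\by)$ form a vector of norm $O_\prec(n^{-1/2})$. Since $X^\T\check\mm^{(i)}(\by)=\mathbf 0$, we get $\|X^\T\check\mm(\by)\|\prec s^{1/2}$. Then \eqref{eq:fix} gives $\|\bd-\bd^{(i)}\|\prec\varepsilon_n$, and so
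\begin{equation*}
|\bx_i^\T\bd|\prec\rho^{1/2}+s^{1/2}\varepsilon_n\lesssim\rho^{1/2}\le n^{-\nu/2}.
\end{equation*}
The clipping is therefore inactive, and $\bd$ solves the true score equation. Lemma~\ref{lem:truth} and \eqref{eq:comp} give the bound on $J$, so $\bbeta+\bd$ is the unique maximizer. The bound on $\hat H$ follows from $S_1/S_1^0=1+O_\prec(\rho^{1/2})$. This proves \eqref{eq:size}, which also applies to each sample with one subject removed.

\textit{Stability.} Put $\bv^{(i)}=X\bd^{(i)}$. Then $\|\bv-\bv^{(i)}\|\prec\rho^{1/2}$ and $\|\bv-\bv^{(i)}\|_1\prec s^{1/2}$. Hence the total weight of each risk set changes by a factor $1+O_\prec(\varepsilon_n)$ between the two fits, which gives the bound on $\hat H-\hat H^{(i)}$. Likewise $\|\pi_l(\bv)-\pi_l^{(i)}(\bv^{(i)})\|_1\prec\varepsilon_n$ for $l\ne i$. The covariance matrices of the $\bx_j$ under two probability vectors $\pi,\pi'$ differ in trace norm by at most $3\|\pi-\pi'\|_1\max_j\|\bx_j\|^2$. Thus $\|J-J^{(i)}\|_{\rm tr}\prec ns\varepsilon_n$, and the inverses differ by $O_\prec(\rho\varepsilon_n)$.

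\textit{Proof of \eqref{eq:react}.} By \eqref{eq:remove} and $X^\T\mm(\bv)=\mathbf 0$, we have $X^\T\mm^{(i)}(\bv)=-\bx_i\hat M_i+\mathbf e$ with $\|\mathbf e\|\prec1$. Let $\bar W$ be the average of $W^{(i)}$ on the segment from $\bv^{(i)}$ to $\bv$, and let $\bar J=X^\T\bar WX$. Then $\bd-\bd^{(i)}=\bar J^{-1}(\bx_i\hat M_i-\mathbf e)$, which is \eqref{eq:react} with $\bar J$ in place of $J^{(i)}$.

Let $\by$ and $\by'$ be $X(J^{(i)})^{-1}\bx_i$ and $X\bar J^{-1}\bx_i$, with their $i$th coordinates set to zero. Since $\bx_i$ is independent of $(J^{(i)})^{-1}\bx_j$ for $j\ne i$, we have $\|\by\|_\infty\prec\varepsilon_n$. Also $\|\by'\|\prec\rho^{1/2}$. By \eqref{eq:third},
\begin{equation*}
\bx_i^\T\{\bar J^{-1}-(J^{(i)})^{-1}\}\bx_i=\by^\T\{W^{(i)}(\bv^{(i)})-\bar W\}\by'\prec\rho\,\varepsilon_n .\qedhere
\end{equation*}
\end{proof}

We call $(\bd,J^{-1},\hat H)$ the \emph{fit} of a sample. We set it to zero on the negligible event where it is undefined, or where $\|\bd\|>1$, $\|J^{-1}\|>1$ or $\hat H(\tau)>n$. The variables to which we apply moment inequalities then have polynomially bounded moments.

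\subsection*{From the sample to a new subject}
The next lemma and its proof are those of Bousquet et al.\ (2020), in the moment form also used by Yuan and Li (2023).

\begin{lemma}\label{lem:dec}
Let $D_1,\ldots,D_n$ be functions of independent variables $o_1,\ldots,o_n$ such that $E(D_i\mid o_j,\,j\ne i)=0$. Let $m\ge2$. Suppose that $\|D_i\|_{L^m}\le b$ and that, for each $j\ne i$, $D_i$ is within $b'$ in $L^m$ of a variable not depending on $o_j$. Then $\|\sum_iD_i\|_{L^m}\lesssim n^{1/2}b+nb'\log n$.
\end{lemma}
\begin{proof}
Pad $n$ to a power of two. Let $D_i^h$ be the conditional expectation of $D_i$ given $o_i$ and the variables outside the dyadic block of size $2^h$ that contains $i$. Then $D_i^0=D_i$. At the top level the $D_i^h$ are independent and centred, and they contribute $O(n^{1/2}b)$.

The difference $D_i^h-D_i^{h+1}$ is a sum of $2^h$ martingale differences of norm at most $2b'$. By Burkholder's inequality, its norm is $O(2^{h/2}b')$. Given the variables outside a block of size $2^h$, these differences are independent and centred for $i$ in that block. Their sum therefore has norm $O(2^hb')$. Adding over the $n2^{-h}$ blocks and over $h$ gives the result.
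\end{proof}

For a subject $(\bx,z,Y,\Delta)$ and a fit, put $g=\bx^\T\bd$, $\hat a=\bx^\T J^{-1}\bx$ and
\begin{equation}\label{eq:G}
G=e^g-1+\hat ae^g\{\Delta-e^{\eta+g}\hat H(Y)\}+a^2\bigl(\tfrac12M^2-\Lambda M\bigr).
\end{equation}
From here on, $E_t$ and $\cov_t$ integrate over a new subject, with the fit of the full sample held fixed.

\begin{lemma}\label{lem:transfer}
For regular $f$, uniformly in $t$,
\begin{equation*}
S_f(t)-S_f^0(t)=R(t)E_t(fG)+O_\prec(\rho^{5/2}+\varepsilon_n).
\end{equation*}
If $S_f$ is computed with $\bx_i^\T\bd^{(i)}$ in place of $v_i$, then $S_f(t)-S_f^0(t)=R(t)E_t\{f(e^g-1)\}+O_\prec(\varepsilon_n)$.
\end{lemma}
\begin{proof}
Let $g_i$, $\hat a_i$ and $G_i$ be computed for subject $i$ and the fit without $i$. By Lemma~\ref{lem:loo}, $g_i\prec\rho^{1/2}$, $\hat a_i=a_i+O_\prec(\rho^{3/2})$ and $\hat M_i=M_i+O_\prec(\rho^{1/2})$. Inserting \eqref{eq:react} in the definition of $\hat M_i$ gives
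\begin{equation*}
\hat M_i=\Delta_i-e^{\eta_i+g_i}\hat H^{(i)}(Y_i)-a_i\Lambda_iM_i+O_\prec(\rho^{3/2}+\varepsilon_n).
\end{equation*}
Also $e^{v_i}=e^{g_i}(1+\hat a_i\hat M_i+\hat a_i^2\hat M_i^2/2)+O_\prec(\rho^3+\varepsilon_n)$. Together these give $e^{v_i}-1=G_i+O_\prec(\rho^{5/2}+\varepsilon_n)$.

Let $D_i$ be $\cY_i(t)f_ie^{\eta_i}G_i$ minus its conditional expectation given the other subjects. Then $D_i\prec\rho^{1/2}$. Removing a further subject $j$ from the fit changes $D_i$ by $O_\prec(\varepsilon_n)$. This follows from \eqref{eq:stab} for the sample without $i$, because $\bx_i^\T\mathbf h\prec\|\mathbf h\|$ and $\bx_i^\T B\bx_i\prec\|B\|_{\rm tr}$ whenever $\mathbf h$ and $B$ are independent of $\bx_i$. Lemma~\ref{lem:dec} gives $n^{-1}\sum_iD_i\prec\varepsilon_n$.

By \eqref{eq:stab} again, each conditional expectation equals $R(t)E_t(fG)+O_\prec(\varepsilon_n)$. This proves the first claim. The same argument with $e^{g_i}-1$ in place of $G_i$ proves the second.
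\end{proof}

\subsection*{The expansions}
Let $U_f=\sum_if_im_i(\bv)$ and $Q_f=S_f-(E_tf)S_1$. By the definition of Breslow's estimate,
\begin{equation*}
U_f=\sum_i\int(f_i-E_tf)\dd N_i-n\int Q_f\dd\hat H .
\end{equation*}
Subtract the same identity at $\bv=\mathbf 0$. Since $Q_f^0\prec n^{-1/2}$ and $\mathrm d\hat H=\{1+O_\prec(\rho^{1/2})\}\dd\hat H^0$, Lemma~\ref{lem:truth} gives
\begin{equation}\label{eq:score}
U_f=\sum_i\int(f_i-E_tf)\dd M_i-n\int(Q_f-Q_f^0)\dd\hat H+O_\prec(s^{1/2}).
\end{equation}
This uses no property of $\bv$ other than $\|\bv\|_\infty\prec\rho^{1/2}$.

\medskip
\textit{Part (i).} We first show that, for regular $f$ and uniformly in $t$,
\begin{equation}\label{eq:quad}
E_t(fg^2)=E_t(fa)+O_\prec(\rho^{3/2}+\varepsilon_n).
\end{equation}
The left side is $\bd^\T B\bd$, where $B=E_t(f\bx\bx^\T)$ has bounded norm. Integrating the Hessian along the segment from $\mathbf 0$ to $\bd$, and using Lemma~\ref{lem:truth} and \eqref{eq:comp}, gives $\|\bd-\bd_0\|\prec\rho$ with $\bd_0=(n\cI)^{-1}\sum_i\bxi_i$. So $\bd^\T B\bd=\bd_0^\T B\bd_0+O_\prec(\rho^{3/2})$.

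Expand $\bd_0^\T B\bd_0$ over pairs of subjects. The diagonal terms sum to ${\rm tr}(B\cI^{-1})/n=E_t(fa)$, up to $O_\prec(\rho n^{-1/2})$. The off-diagonal terms sum to $O_\prec(\varepsilon_n)$, by Lemma~\ref{lem:dec} applied to $D_i=\bxi_i^\T\cI^{-1}B\cI^{-1}\sum_{j\ne i}\bxi_j$, for which $b\lesssim(ns)^{1/2}$ and $b'\lesssim s^{1/2}$. This proves \eqref{eq:quad}.

In every $L^m$ norm over the new subject, $G=g+g^2/2+aM+O_\prec(\rho^{3/2})$. The martingale property gives $E(M\mid\bx,z,Y\ge t)=-e^\eta H(t)$. Lemma~\ref{lem:transfer} and \eqref{eq:quad} therefore yield
\begin{equation}\label{eq:first}
S_f-S_f^0=R\,E_t\{f(g+\varphi_t)\}+O_\prec(\rho^{3/2}+\varepsilon_n).
\end{equation}
Insert this in \eqref{eq:score} and integrate by parts:
\begin{equation}\label{eq:Uf}
\frac{U_f}n=\frac1n\sum_i\int(f_i-E_tf)\dd M_i-\langle f,g+\varphi\rangle
+O_\prec\Bigl(\rho^{3/2}+\varepsilon_n+\rho^{1/2}\sup_t|\hat H-H|\Bigr).
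\end{equation}

For a unit vector $\bu$, take $f=\bu^\T\cI^{-1}\bx$. Then $U_f=0$, $\langle f,g\rangle=\bu^\T\bd$ and $\langle f,\varphi\rangle=-\bu^\T\bb$. With the bound \eqref{eq:size} on $\hat H$, we obtain $\bu^\T\bd\prec r_n$, where $r_n=\rho+n^{-1/2}$. Since $E_t(fg)=\bd^\T E_t(f\bx)$, equation \eqref{eq:first} now gives, for every regular $f$,
\begin{equation}\label{eq:better}
\sup_t|S_f-S_f^0|\prec r_n,\qquad\text{and hence}\qquad\sup_t|\hat H-H|\prec r_n .
\end{equation}
The remainder in \eqref{eq:Uf} is thus $O_\prec(\rho^{3/2}+\varepsilon_n)$. The choice $f=\bu^\T\cI^{-1}\bx$ gives the expansion of $\hat\bbeta$. The choice $f=\tilde z$ gives that of $U$, because $U_{\tilde z}=U$, $\langle\tilde z,g\rangle=0$ and $\langle\tilde z,\varphi\rangle=\langle z,q\rangle$.

\medskip
\textit{Part (ii).} We record three consequences of part (i). First, for regular $f$,
\begin{equation}\label{eq:lin}
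E_t(fg)=E_t(f\bx^\T\bb)+O_\prec(\rho^{3/2}+n^{-1/2}).
\end{equation}
Second, \eqref{eq:first} gives $S_1/S_1^0=1+E_t(q_t)+O_\prec(\rho^{3/2}+n^{-1/2})$, so that
\begin{equation}\label{eq:breslow}
\hat H(t)-H(t)=-\int_0^tE_r(q_r)\dd H(r)+O_\prec(\rho^{3/2}+n^{-1/2}).
\end{equation}
Third, for $f=\bu^\T\bx$ we have $\bu^\T J\bu/n=\int(S_{f^2}-S_f^2/S_1)\dd\hat H$. Hence \eqref{eq:better} gives $\bu^\T(J/n-\cI)\bu\prec r_n$ for each deterministic unit vector. By \eqref{eq:size}, $nJ^{-1}-\cI^{-1}=-\cI^{-1}(J/n-\cI)\cI^{-1}+O_\prec(\rho)$ in operator norm. Conditioning on the new subject, we conclude that
\begin{equation}\label{eq:lev}
\hat a-a\prec\rho\,r_n .
\end{equation}
By Jensen's inequality, the same bound holds for each $L^m$ norm over the new subject. We may therefore replace $\hat a$ by $a$ in the formula below.

Under pattern (b), $E_tz=\bar z(t)$, and for $t\le r$ and any function $f$ of $\bx$,
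\begin{equation}\label{eq:bal}
E[\cY(r)e^\eta\{z-\bar z(t)\}f(\bx)]=\{\bar z(r)-\bar z(t)\}R(r)E_r(f).
\end{equation}
Taking $r=t$ shows that $\cov_t(z,f)=0$. Hence $B_1=0$ and $\tilde z=z$.

Let $G(r)$ be \eqref{eq:G} computed from the follow-up of the new subject up to time $r$, so that $G=G(\tau)$. The compensator of $M(r)^2/2-\Lambda(r)M(r)$ has differential $\{1/2+\Lambda(r)\}\dd\Lambda(r)$, because $M(r-)=-\Lambda(r)$ while the subject is at risk. The compensator of $G(r)$ therefore has differential
\begin{equation*}
\cY(r)\bigl[\{\hat ae^\eta(e^g-e^{2g})+\tfrac12a\omega+H\omega^2\}\dd H-\hat ae^{\eta+2g}\dd(\hat H-H)\bigr].
\end{equation*}
The bracket depends on the subject only through $\bx$. So does $G(t-)$ on $\{Y\ge t\}$, and it contributes nothing to $\cov_t(z,G)$. By \eqref{eq:bal},
\begin{equation}\label{eq:cov}
R(t)\cov_t(z,G)=\int_{[t,\tau]}\{\bar z(r)-\bar z(t)\}R(r)\dd\Gamma(r),
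\end{equation}
where $\mathrm d\Gamma(r)$ is the $E_r$-expectation of the bracket.

We evaluate \eqref{eq:cov} up to $O_\prec(\rho^{5/2}+\rho n^{-1/2})$. By \eqref{eq:lev}, \eqref{eq:size} and integration by parts, replacing $\hat a$ by $a$ costs $O_\prec(\rho^{3/2}r_n)$, which is within this error. By \eqref{eq:quad} and \eqref{eq:lin} with $f=\omega/\rho$,
\begin{align*}
E_r\{\omega(e^g-e^{2g})\}&=-E_r(\omega g)-\tfrac32E_r(\omega g^2)+O_\prec(\rho^{5/2})\\
&=-E_r(\omega\,\bx^\T\bb)-\tfrac32E_r(a\omega)+O_\prec(\rho^{5/2}+\rho n^{-1/2}).
\end{align*}
By \eqref{eq:breslow} and integration by parts, $-E_r(\omega e^{2g})\dd(\hat H-H)$ may be replaced by $E_r(\omega)E_r(q_r)\dd H$. The coefficient of $\mathrm dH$ in $\mathrm d\Gamma$ becomes
\begin{equation*}
-E_r(\omega\,\bx^\T\bb)-E_r(a\omega)+HE_r(\omega^2)+E_r(\omega)E_r(q_r)
=-\tfrac12E_r(a\omega)-\cov_r(\omega,q_r).
\end{equation*}
Since $\rho n^{-1/2}\le\varepsilon_n$, Lemma~\ref{lem:transfer} gives, uniformly in $t$ and up to $O_\prec(\rho^{5/2}+\varepsilon_n)$,
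\begin{equation*}
Q_z(t)-Q_z^0(t)=-\int_t^\tau\{\bar z(r)-\bar z(t)\}\bigl\{\tfrac12E_r(a\omega)+\cov_r(\omega,q_r)\bigr\}\dd F(r).
\end{equation*}
The right side has supremum and total variation $O(\rho^2)$. Insert it in \eqref{eq:score}, replace $\mathrm d\hat H$ by $\mathrm dH$, and exchange the two integrals. This gives part (ii).

\medskip
\textit{Part (iii).} Since $\sum_i\hat M_i=0$ and $\zeta_i=(z_i-Ez)M_i$, we have $U-\sum_i\zeta_i=\sum_i(z_i-Ez)(\hat M_i-M_i)$. The differences $\hat M_i-M_i\prec\rho^{1/2}$ are independent of all the $z_j$, so the sum is $O_\prec(s^{1/2})$. \qed

\section{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:loo}}\label{app:2}
\textit{Part (i).} Lemma~\ref{lem:loo} also applies to the fit that includes $z$. On the segment joining the two fits, the observed information is therefore $n\{\langle\mathbf w,\mathbf w^\T\rangle+O_\prec(\rho^{1/2})\}$. The score vector equals $(\mathbf 0^\T,U)^\T$ at one end and vanishes at the other. The last diagonal entry of $\langle\mathbf w,\mathbf w^\T\rangle^{-1}$ is $1/V$.

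Up to factors $1+o_{\pr}(1)$, it follows that the usual estimate of $V$ equals $V$, the estimated coefficient of $z$ equals $U/(nV)$, and the likelihood ratio statistic equals $U^2/(nV)$. Thus $Z_n=\{1+o_{\pr}(1)\}(nV)^{-1/2}U$ in all three cases. The $\zeta_i$ have bounded fourth moments and variance $V\ge1/K$, so Lyapunov's theorem applies. Under the stated conditions, the biases and remainders of Theorem~\ref{thm:main} are $o_{\pr}(n^{1/2})$.

\textit{Part (ii).} By part (i) we may assume $s\to\infty$. The component of $\bx$ orthogonal to $\bbeta$ is independent of $(\eta,z,Y,\Delta)$. Hence $\bbeta$ is an eigenvector of $\cI$, and $\cI$ acts as multiplication by $p_0$ on its orthogonal complement. So $a=\rho/p_0+o(\rho)$ in every $L^m$. It follows that $q_t=(\rho/p_0)(1/2-\chi_t)+o(\rho)$ in every $L^m$, uniformly in $t$. Therefore
\begin{equation*}
B_1=\{c_1+o(1)\}\rho,\qquad B_2=\{c_2+o(1)\}\rho^2 .
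\end{equation*}
By assumption~\ref{as3}, the remainders in parts (i) and (ii) of Theorem~\ref{thm:main} are $o_{\pr}(n^{1/2}+s)$ and $o_{\pr}(n^{1/2}+s^2/n)$. The claims follow.

\textit{Part (iii).} In both constructions below, the law of $\eta$ under $E_t$, for $t>0$, has density proportional to
\begin{equation}\label{eq:dens}
\exp\{-y^2/(2\sigma^2)+y-H(t)e^y\}.
\end{equation}
Moreover $\cov_t(e^\eta,\eta)>0$, so $k>0$.

For the first claim, let $C=\tau$ with probability $\{2+{\rm sign}(z)\mathbf 1(\eta\le-y_0)\}/4$, and let the subject withdraw at entry otherwise. By the symmetry of $z$, neither $F$, $k$ nor the law of $\eta$ under $E_t$ depends on $y_0$. Also $E_t(z\mid\eta)=\frac12E|z|\,\mathbf 1(\eta\le-y_0)$. So $c_1$ is a positive multiple of
\begin{equation*}
\int_{-\infty}^{-y_0}e^{y-y^2/(2\sigma^2)}\int e^{-H(t)e^y}\{H(t)e^y-ky-E_t(\chi_t)\}\dd H(t)\dd y .
\end{equation*}
The inner integral tends to $+\infty$ as $y\to-\infty$. Hence $c_1>0$ for large $y_0$.

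For the second claim, pattern (b) holds. For $t<r$, the law of $z$ given $C\ge r$ is its law given $C\ge t$, tilted by a strictly decreasing function. Thus $\bar z$ is strictly decreasing, and $A<0$ $F$-almost everywhere.

The negative logarithm of \eqref{eq:dens} has second derivative at least $\sigma^{-2}$. For such a density, $\var\{f(\eta)\}\le\sigma^2E\{f'(\eta)^2\}$ (Brascamp and Lieb, 1976), so $\var_t(e^\eta)\le\sigma^2E_t(e^{2\eta})$. Tilting by the decreasing function $\exp\{-H(t)e^y\}$ lowers the ratio $E_t(e^{2\eta})/E_t(e^\eta)$, whose value at $H(t)=0$ is $e^{5\sigma^2/2}$. Therefore
\begin{equation*}
\tfrac12E_t(e^\eta)-\cov_t(e^\eta,\chi_t)\ge E_t(e^\eta)\bigl\{\tfrac12-\sigma^2e^{5\sigma^2/2}H(\tau)\bigr\},
\end{equation*}
which gives $c_2<0$ under the stated condition.

Finally, $A$ does not depend on $\sigma$. The Gaussian integrals that define $c_2$ are holomorphic in $\sigma$ near each point of $(0,\infty)$, uniformly in $t$, and the denominators do not vanish there. So $c_2$ is real-analytic in $\sigma$ and not identically zero, and its zeros are isolated. \qed

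\medskip
\textit{Proof of Proposition~\ref{prop:loo}.} Apply \eqref{eq:score} to the vector with entries $\bx_i^\T\bd^{(i)}\prec\rho^{1/2}$. The second claim of Lemma~\ref{lem:transfer} gives $Q_z-Q_z^0=R\,\cov_t(z,e^g)+O_\prec(\varepsilon_n)$, and the covariance vanishes by \eqref{eq:bal}. The central limit theorem and the estimate of $V$ were treated in part (i) above. \qed

\section{Proofs of Theorem~\ref{thm:pic} and Proposition~\ref{prop:bss}}\label{app:3}
Statements in this appendix hold with probability tending to one. As before, $X$ contains the first $s$ columns. Let $\mu=\min_{j\le s}|\beta_j|$.

\subsection*{The unpenalized fit is the only candidate}
The law of the data is invariant under the orthogonal transformations of $\bx$ that fix $\bbeta$. The component of $\bd$ orthogonal to $\bbeta$ is thus spherically symmetric in that subspace. Its norm is $O_\prec(\rho^{1/2})$, so its coordinates are $O_\prec(n^{-1/2})$. The other component is $o_{\pr}(1)\bbeta$. Hence $\min_j|\hat\beta_j|\ge5\mu/6$.

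We next bound the curvature. For $\mathbf h\in\mathbb R^s$ and $\by=X\mathbf h$, the score equation gives
\begin{equation*}
L(\bv)-L(\bv+\by)=\sum_l\log\sum_i\pi_{li}\exp(y_i-\pi_l^\T\by),\qquad \pi_l=\pi_l(\bv).
\end{equation*}
Choose $c>0$ such that $\pr(Y=\tau,|\eta|\le1/c)\ge3c$. Subjects satisfying these two conditions have $\pi_{li}\gtrsim1/n$ for every event $l$. A slab of half-width $c$ has Gaussian measure at most $c$, and slabs form a Vapnik--Chervonenkis class of dimension $O(s)=o(n)$. By the uniform law of large numbers, every such slab misses at least $cn$ of these subjects. Consequently $\sum_i\pi_{li}|y_i-\pi_l^\T\by|\gtrsim\|\mathbf h\|$, uniformly in $l$ and $\mathbf h$.

Now $e^y-1-y\ge e^{-|y|}-1+|y|$, and the right side is convex and increasing in $|y|$. By Jensen's inequality, $L(\bv)-L(\bv+X\mathbf h)\gtrsim n\|\mathbf h\|^2$ for $\|\mathbf h\|\le1$. By concavity, for all $\mathbf h$,
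\begin{equation}\label{eq:grad}
\|X^\T\mm(\bv+X\mathbf h)\|\gtrsim n\min(\|\mathbf h\|,1).
\end{equation}

Let $\btheta$ be a stationary point of \eqref{eq:pic} with support $\mathcal S$, and write its nonzero part as $\hat\bbeta+\mathbf h$. For $j\le s$, its $j$th score equals $2n\lambda\,l_n(\btheta)^{1/2}P'(|\theta_j|)\,{\rm sign}(\theta_j)$. In particular $\btheta^\T\nabla l_n(\btheta)\le0$, so convexity gives $l_n(\btheta)\le l_n(\mathbf 0)\le\log n$.

Let $s'$ be the number of indices $j\le s$ with $|\theta_j|<\mu/2$. The other scores on $\mathcal S$ vanish, so the left side of \eqref{eq:grad} is $O\{(s'n\log n)^{1/2}\}$. On the other hand, $\|\mathbf h\|\ge\mu s'^{1/2}/3$ and $\mu s'^{1/2}\le\sigma$, so the right side is at least a constant times $n\mu s'^{1/2}$. Since $\mu\ge n^{\nu'-1/2}$, this forces $s'=0$, and then $\mathbf h=\mathbf 0$.

\subsection*{Proof of Theorem~\ref{thm:pic}}
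By the above, $\Pi_n$ equals, up to $o(1)$, the probability that $(\hat\bbeta,\mathbf 0)$ is stationary. This is the event
\begin{equation*}
\max_{j\notin\mathcal S}|X_j^\T\hat{\mathbf M}|\le\Theta_n,\qquad \Theta_n=2n\lambda\,l_n(\hat\bbeta)^{1/2}.
\end{equation*}
We have $|l_n(\hat\bbeta)-l_n(\bbeta)|\le2\|\bv\|_\infty$ and $l_n(\bbeta)=n^{-1}\sum_i\Delta_i\{\log n+\log S_1^0(Y_i)-\eta_i\}$. Lemmas~\ref{lem:truth} and~\ref{lem:loo}, with $E(M^2)=p_0$, give
\begin{equation*}
l_n(\hat\bbeta)=p_0(\log n-1+\kappa_{\bbeta})+o_{\pr}(1),\qquad \|\hat{\mathbf M}\|^2=np_0\{1+O_\prec(\rho^{1/2})\}.
\end{equation*}
Since $t_\alpha^2\sim2\gamma\log n$, it follows that
\begin{equation*}
\Theta_n=\{1+o_{\pr}(1)\}(2p_0n\log p)^{1/2},\qquad \Theta_n^2/\|\hat{\mathbf M}\|^2=t_\alpha^2+2\gamma\kappa_{\bbeta}+o_{\pr}(1).
\end{equation*}

Given $(\bx_i,z_i,Y_i,\Delta_i)_{i\le n}$, the scores of the $p-s-1$ added covariates are independent $\mathcal N(0,\|\hat{\mathbf M}\|^2)$. By Mills' ratio, each exceeds $\Theta_n$ in absolute value with conditional probability
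\begin{equation*}
-\{1+o_{\pr}(1)\}\,p^{-1}e^{-\gamma\kappa_{\bbeta}}\log(1-\alpha).
\end{equation*}
As $s=o(p)$, the conditional probability that none does tends to $(1-\alpha)^{\exp(-\gamma\kappa_{\bbeta})}$.

It remains to consider $z$. By Theorem~\ref{thm:main} and Appendix~\ref{app:2}, in the three cases $U$ equals $\{c_1+o_{\pr}(1)\}s$, $\{c_2+o_{\pr}(1)\}s^2/n$ and $0$, up to $O_{\pr}(n^{1/2})=o_{\pr}(\Theta_n)$. Thus $\pr(|U|\le\Theta_n)$ tends to one if $s\le(1-\epsilon)s^*$, and to zero if $s\ge(1+\epsilon)s^*$. This proves (i) and (ii).

For \eqref{eq:pivot}, the added covariates satisfy the inequality with conditional probability exactly $(1-\alpha)^{(p-s-1)/p}$. The normalized score of $z$ is $O_{\pr}(1)$, by Proposition~\ref{prop:loo} and $\|\tilde{\mathbf M}\|^2/n\to p_0$, whereas $t_\alpha\to\infty$. \qed

\subsection*{Proof of Proposition~\ref{prop:bss}}
Since $\|\hat\bbeta\|\le2\sigma$, some $j\le s$ has $\hat\beta_j^2\le4\sigma^2/s$. Remove this covariate, and give $z$ the coefficient $\theta=U/(n\log^2n)$. The linear predictors change by $y_i=\theta z_i-\hat\beta_jx_{ij}$, and $\by^\T\hat{\mathbf M}=\theta U$. At every point, $\by^\T W\by\le n\|\by\|_\infty^2$, and all covariate values are $O\{(\log n)^{1/2}\}$. Hence
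\begin{equation*}
L(\bv+\by)-L(\bv)\ge\theta U-O\{n(\theta^2+s^{-1})\log n\}
=\frac{\{1-o(1)\}U^2}{n\log^2n}-O\Bigl(\frac{n\log n}s\Bigr).
\end{equation*}
This is positive when $sU^2/(n^2\log^3n)\to\infty$. In the two cases $|U|$ has order $s$ and $s^2/n$, so the condition holds for $s\ge n^{2/3+\epsilon}$ and $s\ge n^{4/5+\epsilon}$, respectively. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\item \emph{Bias-reduced covariate adjustment for survival outcomes in randomized controlled trials with leave-one-out} (2026). arXiv:2612.09270.
\item Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{Conference on Learning Theory}.
\item Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.} 39, 3092--3120.
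\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Cai, J., Fan, J., Li, R. and Zhou, H. (2005). Variable selection for multivariate failure time data. \emph{Biometrika} 92, 303--316.
\item Coolen, A. C. C., Barrett, J. E., Paga, P. and Perez-Vicente, C. J. (2017). Replica analysis of overfitting in regression models for time-to-event data. \emph{J. Phys. A} 50, 375001.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist. Soc. B} 34, 187--220.
\item DiRienzo, A. G. and Lagakos, S. W. (2001). Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. \emph{J. R. Statist. Soc. B} 63, 745--757.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110, 14557--14562.
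\item Fan, J. and Li, R. (2002). Variable selection for Cox's proportional hazards model and frailty model. \emph{Ann. Statist.} 30, 74--99.
\item Kong, F. H. and Slud, E. (1997). Robust covariate-adjusted logrank tests. \emph{Biometrika} 84, 847--862.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item Sardy, S., van Cutsem, M. and van de Geer, S. (2026). The pivotal information criterion. arXiv:2603.04172.
\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116, 14516--14525.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
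\item van Cutsem, M. and Sardy, S. (2025). Survival of the fittest Cox model: Pivotal variable selection for time-to-event data. arXiv:2510.19374.
\item Verweij, P. J. M. and van Houwelingen, H. C. (1993). Cross-validation in survival analysis. \emph{Statist. Med.} 12, 2305--2314.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55, 5728--5741.
\item Xia, L., Nan, B. and Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. \emph{Scand. J. Statist.} 50, 550--571.
\item Yuan, X.-T. and Li, P. (2023). Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. \emph{International Conference on Learning Representations}.
\item Zhang, X., Zhou, H. and Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
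\end{list}

\end{document}
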